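# Airborne Time Under Rerouting: Fairest Decompositions and Single-Flight Convex Hulls in Air Traffic Flow Management

Claude

*Autonomous unpublished manuscript*

The air traffic flow management (ATFM) model of Bertsimas, Lulli, and Odoni reroutes flights using only variables indexed by sector and time. This paper asks what it takes to handle airborne time exactly when these variables are fractional. Call a route network *nested* if the sets of routes through any two sectors are disjoint or comparable. On a nested network, every mixture of trajectories can be rearranged, without changing the variables, so as to minimize all convex costs of airborne time at once. On every other network this fails for suitable traversal times and time windows. For nested networks we obtain the convex hull of a single flight's trajectories under any duration limit and any nondecreasing convex cost of duration, with a polynomial separation algorithm.

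Two successive rerouting decisions can make the hull arbitrarily complicated. We give one network with ten sectors and fixed traversal times on which, under a fixed duration limit or a superlinear cost, every vector of positive integers is proportional to part of a facet normal. The horizon required is linear in the binary length of the vector.

*Subject classifications:* transportation: air traffic; programming: integer, facets.

## 1. Introduction

Delay in the air is expensive, and fuel limits how much of it an aircraft can absorb. The model of Bertsimas et al. (2011), henceforth BLO, reflects this in two places. It bounds the duration of each flight, and it derives its objective from a superlinear cost of airborne delay, intended to spread delay fairly. Both features depend on which departure time is paired with which arrival time. A fractional solution does not record this pairing, because the model has no variables for routes or arcs. BLO impose the bound by comparing cumulative departures with cumulative arrivals, and they replace the cost by an approximation that is separable in the two times. It is natural to ask what an exact treatment in the same variables would look like.

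Earlier polyhedral work does not answer this question. Bertsimas and Stock Patterson (1998) introduced the variables and identified facets for fixed routes. BLO found facets associated with forks and joints. Agustín et al. (2012) and Zhu and Wei (2019) index the variables by arcs or by routes instead. If the limit and the cost are dropped, a trajectory is the node set of a path in a time-expanded digraph. Vande Vate (1989) described the convex hull of such sets by inequalities with coefficients 0 and ±1; see also Kaibel and Loos (2011). However, that description imposes no relation between the two ends of the path.

The closest results on the pairing itself come from probability and queueing. On a single route, pairing departures and arrivals in order minimizes every convex cost of their difference (see Tchen 1980). Liu and Towsley (1994) proved a related optimality property of the earliest-due-date rule in queueing networks whose routes only merge. We borrow that rule, but routes in ATFM both split and merge, so that neither end of a trajectory is known in advance.

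This paper shows that a pairing that is best for all convex costs is guaranteed exactly on nested networks (Theorems 1 and 2). These are the node analogue of the extension-parallel networks of routing games, and we use a version of their tree representation (Holzman and Law-Yone 2003; see also Milchtaich 2006). The result yields a complete description of the single-flight hull on nested networks (Theorem 3). We then show that one small network with two successive choices has facets with arbitrary coefficients (Theorem 4). Encoding linear equations in a structured polytope is an idea familiar from De Loera and Onn (2006). Here the network, the traversal times, and the limit are fixed, and only the horizon grows.

Section 2 presents the model and the results on fairness, §3 treats the convex hull, and §4 concludes. Proofs are in the appendix.

## 2. The Mathematical Model

### 2.1. The Single-Flight Formulation

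**Notation.** We consider one flight and omit its index.

- $G$ ≡ acyclic digraph on the set $\mathscr S$ of sectors and airports, with origin $o$ and destination $d$,
- $\mathscr P_j,\ \mathscr L_j$ ≡ sets of predecessors and successors of node $j$,
- $R(j)$ ≡ set of routes ($o$-$d$ paths) through $j$, assumed nonempty,
- $l_{ij}$ ≡ minimum traversal time of arc $(i,j)$, a positive integer,
- $T_j\subseteq\{1,\dots,T\}$ ≡ interval of feasible entry times at $j$.

As in BLO, the routes are the maximal chains of a partial order. Thus no arc $(i,j)$ is accompanied by another path from $i$ to $j$. A *trajectory* is a route together with times $t_j\in T_j$ such that $t_j\ge t_i+l_{ij}$ on each of its arcs. Its *duration* is $\tau=t_d-t_o$.

**The Decision Variables.** A trajectory is encoded by setting $w_{j,t}=1$ if it has entered $j$ by time $t$, and $w_{j,t}=0$ otherwise. Before the window $T_j$ the value is 0. After the window it is constant and is denoted by $w_{j,\infty}$. We abbreviate

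$$x_{j,t}=w_{j,t}-w_{j,t-1},\qquad x_j[a,b]=\sum_{a\le t\le b}x_{j,t}.$$

Let $P$ be the convex hull of the trajectory vectors. A *decomposition* of $w\in P$ is a probability distribution on trajectories with mean $w$. All decompositions of $w$ have the same mean duration, $\sum_t(w_{o,t}-w_{d,t})$.

**The Cost and the Limit.** Let $H$ be the maximum duration, an integer or $\infty$. Let $\varphi$ be a nondecreasing convex cost on the nonnegative integers, normalized so that $\varphi(0)=0$. Equivalently,

$$\varphi(\tau)=\sum_{k\ge0}\gamma_k(\tau-k)^+,\qquad \gamma_k\ge0 .$$

Our object of study is the polyhedron

$$Q=\operatorname{conv}\{(w,z):\ w\text{ is a trajectory with }\tau\le H,\ z\ge\varphi(\tau)\}.$$

BLO express the limit by the constraints

$$w_{o,t}\le w_{d,t+H}. \tag{1}$$

These do not give the hull even with two routes. Take routes $o,a,d$ and $o,b,d$, with traversal times 1 on the first and 2 on the second, and let $H=4$. Average the trajectory with times $(3,4,5)$ through $a$ and the trajectory with times $(1,4,7)$ through $b$. The result satisfies (1) and every inequality valid for $P$. Yet it violates $x_{b,4}\le x_{o,2}$, which holds for all trajectories of duration at most 4.

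### 2.2. Nested Networks

We call $G$ *nested* if any two sets $R(i)$ and $R(j)$ are disjoint or one contains the other. A bundle of disjoint alternative routes with common initial and final segments is nested, and it remains so when an alternative is itself replaced by such a bundle. A network with two detours in succession is not nested.

**PROPOSITION 1.** *If $G$ is nested, each route has a node that lies on no other route. Choose one such node per route, its* anchor. *Every other node either precedes the anchor on all routes through it (an* upstream *node) or follows the anchor on all of them (a* downstream *node). An anchor or upstream node $j$ has a unique path from $o$. An anchor or downstream node $j$ has a unique path to $d$.*

Denote the total traversal times of these two paths by $\lambda_j$ and $\mu_j$. List the anchors first and then the other nodes by increasing $|R(j)|$. Break ties by decreasing distance, using $\lambda_j$ for upstream nodes and $\mu_j$ for downstream nodes.

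**PROPOSITION 2.** *On each route of a nested network, the list starts at the anchor and moves outward on each side of it. The next listed node after $i$, if any, is the same on all routes through $i$. The last node of the list lies on every route.*

Call this next node the *parent* of $i$, and let $\mathscr C_j$ be the set of children of $j$. We obtain a tree whose leaves are the anchors and whose root is the last listed node. If $j$ is not an anchor, the sets $R(i)$, $i\in\mathscr C_j$, partition $R(j)$.

**The Constraints.** Consider the local conditions

$$w_{o,\infty}=1,\qquad x_{j,t}\ge0, \tag{2}$$

$$\sum_{i\in\mathscr L_j}w_{i,t+l_{ji}}\le w_{j,t}\qquad (j\text{ upstream}), \tag{3}$$

$$w_{j,t}\le\sum_{i\in\mathscr P_j}w_{i,t-l_{ij}}\qquad (j\text{ downstream}), \tag{4}$$

with equality in (3) and (4) at $t=\infty$. Inequalities (3) and (4) are the fork inequalities and connectivity constraints of BLO.

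To capture airborne time, define the following functions of $w$ recursively along the tree, with $s,t,s',t'\in\{1,\dots,T\}$:

$$N_j(s,t)=x_j[t-\mu_j,\ s+\lambda_j]\qquad(j\text{ an anchor}), \tag{5}$$

$$N_j(s,t)=\max_{t'\le t}\Big\{\sum_{i\in\mathscr C_j}N_i(s,t')-x_j[t'-\mu_j,\ t-1-\mu_j]\Big\}\qquad(j\text{ downstream}), \tag{6}$$

$$N_j(s,t)=\max_{s'\ge s}\Big\{\sum_{i\in\mathscr C_j}N_i(s',t)-x_j[s+1+\lambda_j,\ s'+\lambda_j]\Big\}\qquad(j\text{ upstream}). \tag{7}$$

Write $N(s,t)$ for the function at the root. Equations (6) and (7) are forms of the backlog recursion of Lindley (1952), run forward and backward in time.

### 2.3. Fairness

A decomposition of $w$ is *fairest* if, for every convex function $\psi$, it minimizes $\mathbb E\,\psi(\tau)$ among the decompositions of $w$. Such a decomposition is optimal for every superlinear exponent at once, and it also minimizes the longest duration used.

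**THEOREM 1.** *Let $G$ be nested. Then (2)–(4) describe $P$. Every decomposition of $w\in P$ satisfies*

$$\Pr(t_o\le s,\ t_d\ge t)\ge N(s,t)\qquad\forall s,t\in\{1,\dots,T\},$$

*and one decomposition attains all these bounds simultaneously. This decomposition is fairest. If $Kw$ is integral for a positive integer $K$, it can be taken to consist of $K$ trajectories of weight $1/K$.*

The last assertion concerns actual flights. Suppose that $K$ flights have the same data, and that we know how many enter each node in each period. On a nested network, these counts can be split into $K$ trajectories whose total cost is least for every convex cost of duration.

No other network offers this guarantee.

**THEOREM 2.** *If $G$ is not nested, there are traversal times, time windows, and three trajectories whose average has no fairest decomposition.*

## 3. The Convex Hull

### 3.1. Nested Instances

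**THEOREM 3.** *If $G$ is nested, then $Q$ is described by (2)–(4) and*

$$N(s,s+H+1)\le0\qquad(1\le s\le T-H-1), \tag{8}$$

$$z\ge\sum_{1\le s<t\le T}\gamma_{t-s-1}\,N(s,t). \tag{9}$$

*Each $N(s,t)$ is a maximum of linear forms in $w$ with coefficients $0,\pm1$, at most two of them nonzero per node. Separation over $Q$ takes $O(|\mathscr S|T^2)$ arithmetic operations.*

Thus the duration limit can be convexified by adding constraints alone, and the exact cost needs only the variable $z$. In the example of §2.1, $N(1,6)=1/2$, so (8) removes the offending point.

### 3.2. An Instance with Two Successive Choices

Let $G^*$ have the ten sectors $m$ and $a_h,b_h,c_h$, $h=0,1,2$. A flight goes from $o$ to $m$ through one of the six sectors $a_h,b_h$. It then goes from $m$ to $d$ through one of the three sectors $c_h$. All windows are $\{1,\dots,T\}$, and

$$l_{oa_h}=l_{ob_h}=l_{mc_h}=1,\qquad l_{a_hm}=5h+1,\qquad l_{b_hm}=5h+3,\qquad l_{c_hd}=11-5h .$$

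**THEOREM 4.** *On $G^*$, suppose that $H=18$, or that $H>18$ and $\gamma_{18}>0$. Let $\nu_1,\dots,\nu_q$ be positive integers with $\beta$ binary digits in total, and let $T\ge50\beta+12$. Then there are a facet of $Q$ and periods $t_1,\dots,t_q$ such that, in every inequality defining the facet, the coefficients of $w_{m,t_1},\dots,w_{m,t_q}$ form a nonzero multiple of $(\nu_1,\dots,\nu_q)$.*

The first hypothesis covers the limit alone, with $\varphi=0$. The second covers the cost $\varphi(\tau)=((\tau-4)^+)^{1+\epsilon}$ alone, for every $\epsilon>0$, where 4 is the shortest flying time in $G^*$.

Taking $\nu=(1,2^k)$ shows that every description of $Q$ in these variables has coefficient ratios $2^{\Omega(T)}$. For $\varphi=0$ this order is exact. Each trajectory has five nonzero variables $x_{j,t}$, so Cramer's rule and Hadamard's inequality give a description with integer coefficients of magnitude $2^{O(T)}$.

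## 4. Conclusions

On nested networks, the sector-time variables support an exact and efficient treatment of a flight's airborne time. These are precisely the networks on which a fairest decomposition exists for all data. Once one rerouting decision follows another, no family of inequalities with bounded integer coefficients can complete the formulation in general.

The results concern the hull of one flight. They do not convexify the capacity constraints that couple flights, and a rearranged decomposition preserves sector entries but not necessarily sector occupancies. Two questions remain. The first is how much (8) and (9) help computationally. The second is where, between nested networks and $G^*$, unbounded coefficients first appear. Theorem 2 does not imply that they appear on every network that is not nested.

## Appendix

**PROOF OF PROPOSITION 1.** The sets $R(j)$ of the nodes on a route $r$ all contain $r$, so they form a chain. Let $R(k)$ be the smallest. A route through $k$ contains every node of $r$ and, by maximality, equals $r$.

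Suppose that $j$ follows the anchor of one route and precedes the anchor of another. Joining the two routes at $j$ gives a route with two anchors, which is impossible. Finally, two paths from $o$ to an anchor or upstream node would give two routes through one anchor. The same argument applies to paths to $d$. □

**PROOF OF PROPOSITION 2.** Let $j$ precede $i$ on a route, both being upstream. The path from $o$ to $i$ is unique, so $R(i)\subseteq R(j)$ and $\lambda_i>\lambda_j$. Hence $i$ is listed first. The downstream case is symmetric.

If $i$ is listed before $j$ and the two share a route, nestedness gives $R(i)\subseteq R(j)$. Therefore all routes through $i$ contain the same nodes among those listed after $i$. The last listed node is $o$ or shares a route with $o$, so it lies on every route. □

**PROOF OF THEOREM 1.** By Proposition 1, an upstream node is the only predecessor of each of its successors. Likewise, a downstream node is the only successor of each of its predecessors. Hence (2)–(4) are valid for $P$.

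*Labels.* Given a trajectory and a node $j$ on it, consider the nodes of its route listed no later than $j$. Let $D_j$ be the minimum of $t_i-\lambda_i$ over the anchor and the upstream nodes among them. Let $A_j$ be the maximum of $t_i+\mu_i$ over the anchor and the downstream nodes among them. These are the latest departure and the earliest arrival consistent with the times at those nodes. Both lie in $\{1,\dots,T\}$, and at the root they equal $t_o$ and $t_d$.

Let $j$ be downstream, and let $i$ be its child on the route. By Proposition 2, $D_j=D_i$ and $A_j=t_j+\mu_j$. Moreover, the traversal constraint on the arc entering $j$ is equivalent to $t_j+\mu_j\ge A_i$. Symmetric statements hold upstream.

*Construction.* Let $w$ satisfy (2)–(4). For each anchor $k$ and period $t$, give weight $x_{k,t}$ to the partial trajectory that consists of the route of $k$ and the time $t_k=t$. Treat the other nodes in the listed order.

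- At a downstream node $j$, scan the periods forward. In period $t$, consider the partial trajectories through $j$ that have no time at $j$ yet and can reach it by $t$. Assign $t_j=t$ to weight $x_{j,t}$ of them, taking the smallest label $D$ first and splitting one if necessary.
- At an upstream node $j$, scan the periods backward. Assign $t_j=t$ to weight $x_{j,t}$ of those that have no time at $j$ yet and whose time at the following node permits it. Take the largest label $A$ first.

After a node $i$ is treated, the weight entering it in period $t$ is $x_{i,t}$. The weight that can reach a downstream node $j$ by $t$ is therefore the right-hand side of (4). So enough weight is always available, and equality at $t=\infty$ ensures that none is left over. Constraints (3) do the same upstream.

The result is a decomposition of $w$, which proves that (2)–(4) describe $P$. If $Kw$ is integral, all weights remain multiples of $1/K$.

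*The bounds.* We show by induction along the list that

$$\Pr(j\text{ is visited},\ D_j\le s,\ A_j\ge t)\ge N_j(s,t)$$

in every decomposition, with equality in the one constructed. For an anchor, (5) gives equality in every decomposition.

Let $j$ be downstream. Call a trajectory *urgent* if it visits $j$ and has $D_j\le s$. Write $A^-$ for its label $A_i$ at the child $i$ of $j$ on its route. Since $A_j\ge A^-$, for each $t'\le t$ we have

$$\Pr(\text{urgent},\,A^-\ge t')\le\Pr(\text{urgent},\,A_j\ge t)+\Pr(j\text{ is visited},\ t'\le A_j<t). \tag{10}$$

The last term equals $x_j[t'-\mu_j,t-1-\mu_j]$. By induction, the left-hand side is at least $\sum_{i\in\mathscr C_j}N_i(s,t')$, with equality for the constructed decomposition. This proves the bound.

For the constructed decomposition, choose the largest $t'\in\{1,\dots,t\}$ such that no urgent trajectory of positive weight has $A^-<t'\le A_j$. The value 1 qualifies, so $t'$ exists. If $t'\le u<t$, maximality gives an urgent trajectory with $A^-\le u<A_j$. It was available in period $u-\mu_j$ and was passed over, so every trajectory with $A_j=u$ is urgent.

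The two disjoint events on the right of (10) thus contain only urgent trajectories with $A_j\ge t'$. All of these have $A^-\ge t'$ by the choice of $t'$. Hence (10) is an equality, and the bound is attained. The upstream case follows by reversing time and all arcs.

*Fairness.* For every integer $k\ge0$,

$$(\tau-k)^+=\#\{s:\ t_o\le s,\ t_d\ge s+k+1\}. \tag{11}$$

So the constructed decomposition minimizes every $\mathbb E(\tau-k)^+$. On $\{0,\dots,T\}$, a convex function is an affine function plus a nonnegative combination of the functions $(\tau-k)^+$. Since $\mathbb E\,\tau$ is determined by $w$, the decomposition is fairest. □

**PROOF OF THEOREM 2.** Choose $i$ and $j$ so that $R(i)$ and $R(j)$ intersect and neither contains the other. Let $r$ be a route through both, with $i$ first.

*Two detours.* A *detour* is a path with both ends on $r$ and a nonempty interior disjoint from $r$. Any path between two nodes of $r$ consists of detours and arcs of $r$. Some $o$-$j$ path avoids $i$, and some $i$-$d$ path avoids $j$. Hence there are

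- a detour $B$ that starts before $i$ and ends after $i$, no later than $j$;
- a detour $C$ that starts before $j$, no earlier than $i$, and ends after $j$.

We may assume that their interiors are disjoint. Indeed, suppose that they share a node $v$. Following $r$ and then $B$ gives an $o$-$v$ path that avoids $i$. Following $C$ and then $r$ gives a $v$-$d$ path that avoids $j$. Replace $r$ by the route that leaves it along $C$, switches to $B$ at $v$, and rejoins it. This route contains $i,v,j$ in that order. The two paths now supply a new $B$ ending no later than $v$ and a new $C$ starting no earlier than $v$. Their interiors are disjoint by acyclicity.

*The data.* Choose positive integers $\pi_v$ that increase strictly along arcs, and set $l_{uv}=\pi_v-\pi_u+e_{uv}$. Here $e=3$ on the last arc of $B$ and $e=2$ on the first arc of $C$. On the other arcs of $r$, $B$, and $C$ let $e=0$, and elsewhere let $e=8$.

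Let $T_v=\{\pi_v,\dots,\pi_v+7\}$, and call $t_v-\pi_v$ the *delay* at $v$. Delay grows by at least $e$ along each arc, so only arcs of $r$, $B$, and $C$ can be used.

For $s\in\{0,4\}$ and $t\in\{5,7\}$, consider three trajectories.

1. The first takes only the detour $B$. Its delay is 2 before the last node of $B$, is $t$ from $j$ onward, and is 5 elsewhere.
2. The second takes only the detour $C$. Its delay is $s$ up to and including $i$, is 6 after the first node of $C$, and is 4 elsewhere.
3. The third follows $r$. Its delay is $4-s$ up to and including $i$, is $12-t$ from $j$ onward, and is 4 elsewhere.

Their average $w$ does not depend on $(s,t)$. The values of $\tau'=\tau-(\pi_d-\pi_o)$ are $3,6,3$ for $(s,t)=(0,5)$ and $5,2,5$ for $(s,t)=(4,7)$.

*The contradiction.* A fairest decomposition must have $\mathbb E(3-\tau')^+=0$ and $\mathbb E(\tau'-5)^+=0$. The departure delays $0,2,4$ and the arrival delays $5,6,7$ each have weight $1/3$. The decomposition must therefore pair 0 with 5 and 4 with 7, and hence 2 with 6.

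Every trajectory passes through the first node of $B$. At the following node, its delay is 2 if it takes $B$, and is 0 or 4 otherwise. The mean of this delay equals the mean departure delay. Since delay cannot decrease, the two delays coincide. Thus a trajectory with departure delay 2 takes $B$.

The same argument, applied just before the last node of $C$, shows that a trajectory with arrival delay 6 takes $C$. But a trajectory that takes both detours gains at least 5 units of delay, whereas $6-2=4$. □

**PROOF OF THEOREM 3.** A point $(w,z)$ lies in $Q$ if and only if some decomposition of $w$ has $\mathbb E(\tau-H)^+=0$ and $\mathbb E\,\varphi(\tau)\le z$. By Theorem 1, it suffices to test the decomposition constructed there. By (11), the two conditions then become (8) and (9).

When (5)–(7) are expanded, each node contributes one term $\pm x_j[a,b]$, which is zero or $\pm(w_{j,b}-w_{j,a-1})$. This proves the claim about coefficients.

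For separation, first check (2)–(4). For $t>1$, Equation (6) can be written as

$$N_j(s,t)=\max\Big\{\sum_{i\in\mathscr C_j}N_i(s,t),\ N_j(s,t-1)-x_{j,t-1-\mu_j}\Big\},$$

and similarly for (7). All values are thus found in $O(|\mathscr S|T^2)$ operations. If (8) or (9) fails, one backward pass through the maximizers yields a violated linear inequality. □

**PROOF OF THEOREM 4.** We construct a system of equations that generates $\nu_1,\dots,\nu_q$, and then show that the coefficients of some facet must solve it.

*Step 1: The system.* The unknowns are pairs $(\xi_p,\eta_p)$, $p=0,\dots,n$. A *link* between positions $p$ and $p+h$, with $h\in\{1,2\}$, requires them to agree in $\xi$, in $\eta$, in the sum $\xi+\eta$, or in both coordinates. A *zero condition* sets one coordinate to zero.

Impose $\eta_0=0$ and write $u=\xi_0$. Suppose that the latest position has value $(u,v)$. For a digit $\delta\in\{0,1\}$, append eight positions as follows, where $v'=v+\delta u$.

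| Position | Link one back | Link two back | Zero condition | Forced value |
|---|---|---|---|---|
| 1 | $\eta$ if $\delta=0$, sum if $\delta=1$ | none | $\xi$ | $(0,v')$ |
| 2 | $\eta$ | $\xi$ | none | $(u,v')$ |
| 3 | none | sum | $\eta$ | $(v',0)$ |
| 4 | none | both | none | $(u,v')$ |
| 5 | $\eta$ | $\xi$ | none | $(v',v')$ |
| 6 | none | both | none | $(u,v')$ |
| 7 | none | sum | $\xi$ | $(0,2v')$ |
| 8 | $\eta$ if $\delta=0$, sum if $\delta=1$ | $\xi$ | none | $(u,2v+\delta u)$ |

Reading the binary digits of $\nu_1$ from the left produces $(u,\nu_1u)$. Next append a position fixed at $(0,0)$, and then a position with $\eta=0$ and a $\xi$-link two back. This restores $(u,0)$, and we continue with $\nu_2$, and so on. In total, $n=8\beta+2(q-1)\le10\beta-2$, so $T\ge5n+22$.

The solutions of the links and zero conditions are the multiples of one vector $y^*\ge0$, obtained at $u=1$. Its coordinates include $\nu_1,\dots,\nu_q$.

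To write the links uniformly, put

$$U_p(1)=0,\qquad U_p(2)=\xi_p,\qquad U_p(3)=\xi_p+\eta_p .$$

Let $J_{p,h}$ be $\{1,2\}$, $\{2,3\}$, $\{1,3\}$, or $\{1,2,3\}$ when $p$ and $p+h$ are linked in $\xi$, in $\eta$, in the sum, or in both. Let it be empty when there is no link, and let $J_{p,0}=\{1,2,3\}$. The links say that

$$U_p(k)-U_{p+h}(k)\ \text{ is constant over }k\in J_{p,h}. \tag{12}$$

*Step 2: A face of $Q$.* The trajectories with $\tau=18$, taken with $z=\varphi(18)$, span a face of $Q$. If $H=18$, maximize the linear function $\tau$ and then minimize $z$. If $\gamma_{18}>0$, use the valid inequality $z\ge\varphi(18)+\sigma(\tau-18)$, with $\sigma$ strictly between $\varphi(18)-\varphi(17)$ and $\varphi(19)-\varphi(18)$.

Consider such a trajectory, passing through $a_h$ or $b_h$ and then through $c_{h'}$. Subtract $0,1,6,7$ from its first four entry times and call the results $r_o,r_1,r_m,r_2$. The traversal constraints become

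$$r_o\le r_1,\qquad r_m\ge r_1+5h-\begin{cases}4&\text{through }a_h,\\2&\text{through }b_h,\end{cases}\qquad r_m\le r_2\le r_o+5h'.$$

They imply $h\le h'$. Since $h'-h$ is linear in $w$, the condition $h'=h$ defines a smaller face.

By setting variables $x_{j,t}$ to zero, we pass to a face $F$ on which

- $r_1$ has the form $5p+4$ at $a_h$ and $5p+3$ at $b_h$, with $0\le p\le n$;
- $r_2$ has the form $5(p'+h)+k$ at $c_h$, with $0\le p'\le n$ and $k\in J_{p',h}$.

On $F$ we have $5(p+h)\le r_m\le r_2\le r_o+5h\le5(p+h)+4$, so $p'=p$. The vertices of $F$ are therefore exactly the trajectories with

$$r_m=5(p+h)+e,\qquad r_2=5(p+h)+k,\qquad r_o=5p+s,\qquad k\in J_{p,h},$$

where $0\le e\le k\le s\le4$ through $a_h$, and $1\le e\le k\le s\le3$ through $b_h$. All of them land by period $5n+22\le T$.

Let $Z$ contain two vertices for each $p$, $h$, and $k\in J_{p,h}$: the one through $a_h$ with $e=0$ and $s=4$, and the one through $b_h$ with $e=s=k$.

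*Step 3: Every inequality tight on $Z$ solves the links.* For an affine function $g$ of $(w,z)$, let $y(g)$ be the vector whose entries $\xi_p,\eta_p$ are the coefficients of $w_{m,5p+7}$ and $w_{m,5p+8}$ in $g$. We claim that if $g\ge0$ on $F$ and $g=0$ on $Z$, then $y(g)$ is nonnegative and satisfies (12).

Take the vertex of $Z$ through $b_0$ with $k=2$ or $k=3$, and lower $e$ by one. This gives another vertex of $F$, at which $g$ equals $\xi_p$ or $\eta_p$, respectively. Hence $y(g)\ge0$.

On the vertices of $F$, the function $g$ is a constant plus one term for each node visited, depending only on that node and its entry time. Let $X_p(s)$ be the sum of the terms for $o$ and $d$ when $r_o=5p+s$. Let $Y_p(e)$ be the term for $m$ when $r_m=5p+e$. With $U$ formed from $y(g)$, we have $Y_p(k)=Y_p(1)-U_p(k)$ for $k=1,2,3$.

Subtract the values of $g$ at the two vertices of $Z$ with the same $p,h,k$. The term for $c_h$ cancels, and the only remaining terms that depend on $k$ are $X_p(k)+Y_{p+h}(k)$. This sum is therefore constant on $J_{p,h}$. The case $h=0$ shows that $X_p+Y_p$ is constant on $\{1,2,3\}$. Hence $Y_{p+h}-Y_p$ is constant on $J_{p,h}$, which is (12). This proves the claim.

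Applying the claim to $g$ and $-g$ also shows that $y(g)=0$ whenever $g$ vanishes on $F$.

*Step 4: An inequality with coefficients $y^*$.* Now form $U$ from $y^*$. Put $V_p(k)=U_p(3)-U_p(k)$ for $k=1,2,3$, and put $U_p(4)=V_p(0)=0$. By (12), $U_p(k)+V_{p+h}(k)$ has a constant value $\kappa_{p,h}$ on $J_{p,h}$. Set $\kappa_{p,h}=0$ if $J_{p,h}$ is empty. Define

$$f=\sum_{p=0}^n\Big(\sum_{s=1}^4U_p(s)\,x_{o,5p+s}+\sum_{e=0}^3V_p(e)\,x_{m,5p+e+6}-\sum_{h=0}^2\kappa_{p,h}\,x_{b_h,5p+4}\Big).$$

At a vertex of $F$ through $a_h$, we have $f=U_p(s)+V_{p+h}(e)\ge0$. At a vertex through $b_h$, we have $f=U_p(s)+V_{p+h}(e)-\kappa_{p,h}$. This is nonnegative because $e\le k\le s$, while on $\{1,2,3\}$ the function $U_p$ is nondecreasing and $V_{p+h}$ is nonincreasing. By construction, $f=0$ on $Z$ and $y(f)=y^*$.

*Step 5: A facet.* Let $g_0$ be affine, nonnegative on $Q$, and zero in $Q$ exactly on $F$. The polyhedron $Q$ has finitely many vertices, and its only unbounded direction is that of $z$, on which $f$ does not depend. Hence $f+Mg_0\ge0$ on $Q$ for large $M$. By Farkas' lemma,

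$$f+Mg_0=\sum_i\theta_ig_i+g'+c,$$

where $\theta_i>0$, each $g_i\ge0$ defines a facet, $g'$ vanishes on $Q$, and $c\ge0$. Evaluating on $Z$ shows that $c=0$ and that every $g_i$ vanishes on $Z$.

By Step 3, $y^*=\sum_i\theta_i\,y(g_i)$, and each $y(g_i)$ is nonnegative and satisfies the links. Nonnegativity forces each $y(g_i)$ to satisfy the zero conditions as well. By Step 1, each is a multiple of $y^*$, and at least one is nonzero.

Any other inequality defining the same facet differs by a positive factor and by a function that vanishes on $Q$. Its vector $y$ is therefore also a nonzero multiple of $y^*$. □

**REMARK 1.** Unequal traversal times are not essential. Subdivide the arcs of $G^*$ into arcs of time 1, which gives 63 nodes. The trajectories that lose time only on the last arc of each subdivided path span a face. On this face, the times at the new nodes are determined by those at $a_h$, $b_h$, and $c_h$. Steps 2–5 apply within it without change.

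## References

Agustín, A., A. Alonso-Ayuso, L. F. Escudero, C. Pizarro. 2012. On air traffic flow management with rerouting. Part I: Deterministic case. *Eur. J. Oper. Res.* **219**(1) 156–166.

Bertsimas, D., G. Lulli, A. Odoni. 2011. An integer optimization approach to large-scale air traffic flow management. *Oper. Res.* **59**(1) 211–227.

Bertsimas, D., S. Stock Patterson. 1998. The air traffic flow management problem with enroute capacities. *Oper. Res.* **46**(3) 406–422.

De Loera, J. A., S. Onn. 2006. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* **17**(3) 806–821.

Holzman, R., N. Law-Yone. 2003. Network structure and strong equilibrium in route selection games. *Math. Social Sci.* **46**(2) 193–205.

Kaibel, V., A. Loos. 2011. Finding descriptions of polytopes via extended formulations and liftings. arXiv:1109.0815.

Lindley, D. V. 1952. The theory of queues with a single server. *Proc. Cambridge Philos. Soc.* **48**(2) 277–289.

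Liu, Z., D. Towsley. 1994. Stochastic scheduling in in-forest networks. *Adv. Appl. Probab.* **26**(1) 222–241.

Milchtaich, I. 2006. Network topology and the efficiency of equilibrium. *Games Econom. Behav.* **57**(2) 321–346.

Tchen, A. H. 1980. Inequalities for distributions with given marginals. *Ann. Probab.* **8**(4) 814–827.

Vande Vate, J. H. 1989. The path set polytope of an acyclic, directed graph with an application to machine sequencing. *Networks* **19**(5) 607–614.

Zhu, G., P. Wei. 2019. A strong formulation for stochastic multiple constrained resources air traffic flow management with reroutes. arXiv:1902.10242.
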